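\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\mlin}{m_{\rm lin}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\osc}{osc}

\title{Linearizing Low-Distortion Embeddings of Closed Submanifolds of $\mathbb{R}^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\M$ be a compact smooth submanifold of $\R^n$ without boundary whose diameter is at most $R$ times its reach. Suppose that some function, possibly nonlinear, maps $\M$ into $\R^m$ and preserves Euclidean distances up to factors $1\pm\epsilon$, where $\epsilon\le 1/2$. We prove that for every $\eta\in(0,1)$ a \emph{linear} map preserves them up to $1\pm\eta$ using at most $\lceil Cm\,\eta^{-2}R\sqrt{\epsilon}\,\log^3(2/\epsilon)\rceil$ additional dimensions. For $R$ between a universal constant and $\epsilon^{-1/2}$, manifolds of large dimension show that the resulting total is optimal up to a constant and the logarithm. In particular, for fixed large $R$ the greatest factor by which nonlinear maps can beat linear ones at the same distortion $\epsilon$ is $\epsilon^{-3/2}$, up to logarithms. The proof rests on a fact about arbitrary bounded sets: the inverse of a low-distortion embedding is linear up to an error of small Gaussian width. We also prove that on matrices of rank at most $r$ nonlinear maps save at most a constant factor, at every distortion.
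\end{abstract}

\section{Introduction}

Let $T\subset\R^n$ and $\epsilon\in(0,1)$, and write $\|\cdot\|$ for the Euclidean norm. A function $f:T\to\R^m$ is an \emph{$\epsilon$-distortion embedding} if
$$(1-\epsilon)\|x-y\|\le\|f(x)-f(y)\|\le(1+\epsilon)\|x-y\|\qquad\text{for all }x,y\in T.$$
Let $m(T,\epsilon)$ be the least $m$ for which such a function exists, and let $\mlin(T,\epsilon)$ be the least $m$ for which a linear one exists. Most embeddings used in practice are linear, so one wants to know how much this restriction costs. For the worst set of a given finite cardinality it costs only a constant factor \cite{JL,LN,AK,Jain}. That result says nothing about the ratio of the two dimensions for one given set.

For submanifolds, random matrices give upper bounds on $\mlin$ in terms of dimension, volume and reach \cite{BW,EW}. Iwen, Schmidt and Tavakoli \cite{IST} asked how close these come to the best nonlinear map for the same manifold. At fixed distortion, and in a certain range of parameters, they bounded the gap by a factor of order $(\mathrm{diameter}/\mathrm{reach})^2$. Their main tool is the following bound on the Gaussian width $w(T)=\E\sup_{x\in T}\la g,x\ra$, where $g$ is a standard Gaussian vector. Throughout, $C$ and $c$ denote positive universal constants that may change from line to line.

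\begin{theorem}[Theorem 7 in \cite{IST}]
\label{thm:IST}
If a bounded set $T\subset\R^n$ has an $\epsilon$-distortion embedding into $\R^m$, then
$w(T)\le C\,\frac{1+\epsilon}{1-\epsilon}\diam(T)\sqrt m$.
\end{theorem}

This bound does not improve as $\epsilon\to0$, although an embedding with $\epsilon=0$ is the restriction of an affine map. A Gaussian matrix cannot profit from a small $\epsilon$ either. It needs on the order of $d/\eta^2$ rows to reach distortion $\eta$ even on a round $d$-sphere. Here we compare the \emph{best} linear map with the best nonlinear one, and determine the largest possible gap between them up to logarithmic factors.

\subsection{The Main Result and Some Examples}

By a \emph{closed submanifold} we mean a compact smooth submanifold of $\R^n$ of positive dimension and without boundary. Its reach $\tau$ is recalled in Definition~\ref{def:reach}.

\begin{theorem}[Main Result]
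\label{thm:main}
Let $\M\subset\R^n$ be a closed submanifold with reach $\tau$, and put $R=\diam(\M)/\tau$. Suppose that $\M$ has an $\epsilon$-distortion embedding into $\R^m$, where $0<\epsilon\le1/2$. Then for every $\eta\in(0,1)$,
$$\mlin(\M,\eta)\le m+\left\lceil\frac{Cm}{\eta^2}\,\min\Big\{R\sqrt\epsilon\,\log^3(2/\epsilon),\ \log R\Big\}\right\rceil.$$
The bound is attained by a map that keeps a subspace of dimension at most $m$ intact and applies a Gaussian matrix to its orthogonal complement.
\end{theorem}

The term $\log R$ comes from a plain random projection and a packing argument. The new content is the first term. Its powers of $\epsilon$, $R$ and $\eta$ are all optimal.

\begin{theorem}[Sharpness]
\label{thm:sharp}
Let $0<\epsilon\le1/2$, $0<\eta<1$ and $1\le R\le\epsilon^{-1/2}$. For every integer $d\ge d_0(\epsilon,\eta)$ there is a connected closed $d$-dimensional submanifold $\M$ of some $\R^n$, with $\diam(\M)/\tau\le CR$, such that
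$$m(\M,\epsilon)\le 3d\qquad\text{and}\qquad \mlin(\M,\eta)\ge c\,d\left(1+\frac{R\sqrt\epsilon}{\eta^2}\right).$$
\end{theorem}

To combine the two statements, let $G(\epsilon,\eta,R)$ be the supremum of the ratio $\mlin(\M,\eta)/m(\M,\epsilon)$ over all closed submanifolds with $\diam(\M)/\tau\le R$. For $\epsilon\le1/2$ and all $R$ above a universal constant,
\begin{equation}
\label{eq:gap}
c\left(1+\frac{\min\{R\sqrt\epsilon,1\}}{\eta^2}\right)\le G(\epsilon,\eta,R)\le 2+C\,\frac{\min\{R\sqrt\epsilon\log^3(2/\epsilon),\log R\}}{\eta^2}.
\end{equation}
In the next two examples $R$ is a fixed, sufficiently large constant.

\begin{example}[Linearizing with Almost No Extra Dimensions]
Take $\eta=\epsilon^{1/6}$. Any $\epsilon$-distortion embedding into $\R^m$ can be replaced by a linear $\epsilon^{1/6}$-distortion embedding into dimension $(1+o(1))m+1$. Here $o(1)\to0$ as $\epsilon\to0$, uniformly in $m$, in $n$, and in the dimension and volume of $\M$. If dimension $2m$ is allowed, the distortion can be taken to be $O(\epsilon^{1/4}\log^{3/2}(2/\epsilon))$. By Theorem~\ref{thm:sharp} the exponent $1/4$ cannot be improved, even if any constant multiple of $m$ is allowed.
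\end{example}

\begin{example}[The Price of Linearity at Equal Distortion]
Taking $\eta=\epsilon$ in \eqref{eq:gap} gives
$$c\,\epsilon^{-3/2}\le G(\epsilon,\epsilon,R)\le CR\,\epsilon^{-3/2}\log^3(2/\epsilon).$$
So nonlinear maps can beat every linear map by a power of $1/\epsilon$ even when reach and diameter are comparable. The gain is nevertheless polynomially smaller than the factor $\epsilon^{-2}$ that a Gaussian matrix can lose.
\end{example}

\subsection{A Discussion of Theorems~\ref{thm:IST} and~\ref{thm:main}}

Theorem~\ref{thm:main} follows from a refinement of Theorem~\ref{thm:IST} that does improve as $\epsilon\to0$. For every bounded $T$ and every $\epsilon$-distortion embedding $f:T\to\R^m$ with $\epsilon\le 1/2$, we find a matrix $B$ such that
\begin{equation}
\label{eq:intro}
w\big(\{x-Bf(x):x\in T\}\big)\le C\diam(T)\sqrt{\epsilon m}\,\log^{5/2}(2/\epsilon).
\end{equation}
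The approximation of near-isometries by linear maps goes back at least to John \cite{John}. In that literature the error is measured in the uniform norm, and the bounds necessarily depend on the dimension \cite{Mat,Kalton}. For general sets no uniform approximation is possible. Indeed, $N$ orthonormal vectors embed into dimension $m=O(\epsilon^{-2}\log N)$, and for large $N$ most of them lie at distance nearly $1$ from any given $m$-dimensional subspace. Measuring the error by its Gaussian width avoids this obstacle, and Gaussian width is exactly what controls the cost of a random projection.

It was known that linear maps can be much worse than nonlinear ones on sets with many scales \cite[Remark 4.1]{IN}, \cite{GK}. Theorem~\ref{thm:sharp} gives a separation with $\diam(\M)/\tau$ bounded. It is also known that the nonlinear embedding dimension is not controlled by the doubling constant \cite{OAI}. Our argument compares the two dimensions without computing either. Maps that combine an orthogonal projection with a random projection of the residual were used in \cite{BT}.

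For some standard signal models there is no gap at all. It was shown in \cite{IST} that nonlinear measurements cannot improve on the Restricted Isometry Property (RIP) for sparse vectors when $\epsilon$ is bounded away from zero. The next theorem applies to all $\epsilon$. It is a nonlinear form of the Welch bound \cite{Welch} for subspaces.

\begin{theorem}
\label{thm:welch}
If $T\subset\R^n$ contains $q$ mutually orthogonal linear subspaces of dimension $s$, then for every $\epsilon\in(0,1)$,
$$m(T,\epsilon)\ge c\,\min\{qs,\ s/\epsilon^2\}.$$
\end{theorem}

This determines the nonlinear embedding dimension of low-rank matrices up to a universal constant (Example~\ref{ex:lowrank}).

We do not know whether the logarithms in \eqref{eq:gap} and \eqref{eq:intro} are needed. Our proof of Theorem~\ref{thm:main} extends geodesics, so it does not cover manifolds with boundary. We also do not address the cost of computing the linear map.

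\subsection{An Outline of the Proof of Theorem~\ref{thm:main}}

Section~\ref{sec:general} proves \eqref{eq:intro}. A near-isometry almost preserves distances between averages, so its inverse extends to an approximately affine map on a convex hull. Each Gaussian linear functional of that map is close to an affine function, and these affine functions can be chosen to depend linearly on the functional. Section~\ref{sec:chords} uses the reach to pass from the points of $\M$ to its unit chords, and Section~\ref{sec:proof} deduces Theorem~\ref{thm:main}. Theorems~\ref{thm:sharp} and~\ref{thm:welch} are proved in Sections~\ref{sec:sharp} and~\ref{sec:welch}.

\section{General Linearization Bounds via High Dimensional Probability}
\label{sec:general}

Let $N(T,r)$ be the least number of closed balls of radius $r$, with arbitrary centers, that cover $T$. Gaussian width is monotone, translation invariant, and additive under Minkowski sums. We use four more standard facts, for which see \cite[Chapters 5 and 7--9]{Ver}.

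\begin{itemize}
\item[(W1)] (Sudakov--Fernique; see also \cite[Lemma 6]{IST}.) If $f$ is an $\epsilon$-distortion embedding of $T$, then $(1-\epsilon)w(T)\le w(f(T))$.
\item[(W2)] (Gaussian concentration.) If $T_1,\dots,T_K$ lie in the ball of radius $r$ about $0$, then $w(\bigcup_kT_k)\le\max_kw(T_k)+Cr\sqrt{\log K}$.
\item[(W3)] (Dudley.) $w(T)\le C\int_0^\infty\sqrt{\log N(T,t)}\,dt$.
\item[(W4)] (Matrix deviation, \cite[Theorem 9.1.1]{Ver}.) Let $\Phi$ be a $k\times n$ matrix with independent centered Gaussian entries of variance $1/k$. If a bounded set $U$ is symmetric or contains $0$, then $\E\sup_{z\in U}\big|\|\Phi z\|-\|z\|\big|\le Cw(U)/\sqrt k$.
\end{itemize}

\begin{definition}
The \emph{$m$th residual width} of a bounded set $U\subset\R^n$ is
$$w_m(U):=\min\{w(P_{E^\perp}U): E\subset\R^n\text{ a linear subspace},\ \dim E\le m\},$$
where $P_{E^\perp}$ is the orthogonal projection onto $E^\perp$.
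\end{definition}

\begin{lemma}
\label{lem:linear}
Let $U\subset\R^n$ be bounded, and suppose it is symmetric or contains $0$. For all $m$ and $\eta>0$ there is a matrix $A$ with at most $m+\lceil Cw_m(U)^2/\eta^2\rceil$ rows such that $\big|\|Az\|-\|z\|\big|\le\eta$ for all $z\in U$.
\end{lemma}

\begin{proof}
Let $E$ attain $w_m(U)$ and put $Az=(P_Ez,\Phi P_{E^\perp}z)\in E\oplus\R^k$. Then $\big|\|Az\|-\|z\|\big|\le\big|\|\Phi P_{E^\perp}z\|-\|P_{E^\perp}z\|\big|$. Apply (W4) to $P_{E^\perp}U$.
\end{proof}

The next three lemmas are the three steps of the proof of \eqref{eq:intro}.

\begin{lemma}
\label{lem:averages}
Let $\diam(T)\le1$ and let $f$ be an $\epsilon$-distortion embedding of $T$. For all finitely supported probability measures $\nu,\nu'$ on $T$,
$$\Big\|\int x\,d(\nu-\nu')\Big\|\le\Big\|\int f(x)\,d(\nu-\nu')\Big\|+3\sqrt\epsilon.$$
\end{lemma}

\begin{proof}
The measure $\lambda=\nu-\nu'$ has total mass $0$, so
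$$\Big\|\int x\,d\lambda\Big\|^2=-\frac12\iint\|x-y\|^2\,d\lambda(x)\,d\lambda(y),$$
and the same identity holds for $f$. The two integrands differ by at most $3\epsilon$, and $\lambda$ has total variation at most $2$. Hence the squared norms differ by at most $6\epsilon$.
\end{proof}

For a real function on a finite set, write $\osc$ for its maximum minus its minimum. The following lemma is a stability result in the tradition of Hyers and Ulam \cite{HU}; see also \cite{BK}. Bounds of this kind normally grow with the dimension. Maurey's empirical method \cite{Maurey} lets us stop the usual dyadic averaging early, which removes that dependence.

\begin{lemma}
\label{lem:affine}
Let $\mathcal K$ be a convex subset of the ball of radius $2$ about $0$ in $\R^m$. Let $0<\delta<1$ and $J=\lceil\log_2(4/\delta^2)\rceil$. Let $\Net\subset\mathcal K$ be finite, and let $[\,\cdot\,]:\mathcal K\to\Net$ satisfy $\|[u]-u\|\le\delta$. Suppose that $\varphi:\Net\to\R$ and $Y\ge0$ satisfy, for all $u,u'\in\Net$,
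\begin{equation}
\label{eq:Y}
\begin{aligned}
|\varphi(u)-\varphi(u')|&\le(\|u-u'\|+3\delta)\,Y,\\
\left|\tfrac12\big(\varphi(u)+\varphi(u')\big)-\varphi\big(\big[\tfrac12(u+u')\big]\big)\right|&\le4\delta Y.
\end{aligned}
\end{equation}
Then there is $\ell\in\R^m$ with $\|\ell\|\le Y$ and $\osc_{u\in\Net}\big(\varphi(u)-\la\ell,u\ra\big)\le15J\delta Y$.
\end{lemma}

\begin{proof}
Let $\pi$ be a probability measure on $\Net$ with mean $\bar u$. Draw a list of $2^J$ independent samples from $\pi$ and let $\hat u$ be their average. Then $\E\|\hat u-\bar u\|\le2\cdot2^{-J/2}\le\delta$.

Split the list into pairs and replace each pair $u,u'$ by $[\frac12(u+u')]$. This changes the average of the list by at most $\delta$, and the average of $\varphi$ over the list by at most $4\delta Y$. After $J$ rounds a single point $u_*$ remains, and $\|u_*-[\bar u]\|\le J\delta+\|\hat u-\bar u\|+\delta$. By the first line of \eqref{eq:Y}, the average of $\varphi$ over the original list is therefore within $\big((5J+4)\delta+\|\hat u-\bar u\|\big)Y$ of $\varphi([\bar u])$. Taking expectations gives
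$$\Big|\int\varphi\,d\pi-\varphi([\bar u])\Big|\le5(J+1)\delta Y.$$
Let $\pi'$ be a second probability measure, with mean $\bar u'$. Using \eqref{eq:Y} once more, and $J\ge3$, we get
$$\int\varphi\,d(\pi-\pi')-Y\|\bar u-\bar u'\|\le10(J+1)\delta Y+5\delta Y\le15J\delta Y.$$
The left side equals $\min_{\|\ell\|\le Y}\int(\varphi(u)-\la\ell,u\ra)\,d(\pi-\pi')$. This integral is affine in $\ell$ and in the pair $(\pi,\pi')$, and both range over compact convex sets. By the minimax theorem a single $\ell$ works for all $\pi,\pi'$. Now take $\pi,\pi'$ to be point masses.
\end{proof}

Applied to a Gaussian family of functions $\varphi$, Lemma~\ref{lem:affine} yields a vector $\ell(g)$ that depends nonlinearly on $g$. We replace $\ell(g)$ by its linear part. The argument adapts Pisier's use of Bernstein's inequality to bound the Gaussian projection \cite[Chapter 2]{Pisier}. Below, $\|\cdot\|_F$ is the Frobenius norm.

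\begin{lemma}
\label{lem:select}
Let $\Net$ be a finite subset of the ball of radius $2$ about $0$ in $\R^m$, and let $\Psi:\Net\to\R^n$. Let $\ell:\R^n\to\R^m$ be measurable with $\E\|\ell(g)\|^2\le\Lambda^2$, and put $B=\E[g\,\ell(g)^{\mathsf T}]$. Then $\|B\|_F\le\Lambda$, and for every integer $J\ge1$,
$$w\big(\{\Psi(u)-Bu:u\in\Net\}\big)\le2J\,\E\osc_{u\in\Net}\big(\la g,\Psi(u)\ra-\la\ell(g),u\ra\big)+8J2^{-J}\Lambda.$$
\end{lemma}

\begin{proof}
The degree one part of the Hermite expansion of $\ell$ is $B^{\mathsf T}g$, so $\|B\|_F\le\Lambda$.

Bernstein's inequality gives $|p'(0)|\le2J\max_{[-1/2,1/2]}|p|$ for polynomials $p$ of degree at most $J$. By the Hahn--Banach theorem there is a signed measure $\mu$ on $[-1/2,1/2]$, of total variation at most $2J$, with $\int p\,d\mu=p'(0)$ for all such $p$. With $g'$ an independent copy of $g$, define
$$(QF)(g)=\int\E_{g'}F\big(\rho g+\sqrt{1-\rho^2}\,g'\big)\,d\mu(\rho).$$
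The operator $Q$ multiplies the degree $j$ Hermite component of $F$ by $\int\rho^jd\mu$. This number is $1$ for $j=1$, is $0$ for all other $j\le J$, and is at most $2J2^{-J}$ in absolute value for $j>J$. Hence $Q\ell(g)=B^{\mathsf T}g+e(g)$, where $\E\|e(g)\|\le2J2^{-J}\Lambda$.

Put $F_u(g)=\la g,\Psi(u)\ra-\la\ell(g),u\ra$. Since $Q$ fixes linear functions,
$$\la g,\Psi(u)-Bu\ra=QF_u(g)+\la e(g),u\ra.$$
The oscillation in $u$ is a seminorm, and $\rho g+\sqrt{1-\rho^2}g'$ has the law of $g$. So $\E\osc_uQF_u\le2J\,\E\osc_uF_u$. Also $\osc_u\la e(g),u\ra\le4\|e(g)\|$. Finally, the width in question is at most the expected oscillation of the left side.
\end{proof}

\begin{theorem}
\label{thm:general}
Let $T\subset\R^n$ be bounded, let $0<\epsilon\le1/2$, and let $f:T\to\R^m$ be an $\epsilon$-distortion embedding. There is an $n\times m$ matrix $B$ such that
$$w_m(T)\le w\big(\{x-Bf(x):x\in T\}\big)\le C\diam(T)\sqrt{\epsilon m}\,\log^{5/2}(2/\epsilon).$$
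\end{theorem}

\begin{proof}
For the first inequality take $E$ to be the range of $B$. Then $P_{E^\perp}x=P_{E^\perp}(x-Bf(x))$, and orthogonal projections do not increase Gaussian width.

For the second, scale so that $\diam(T)=1$ and translate $f$ so that $0\in f(T)$. Put $\delta=\sqrt\epsilon$ and $L=\log(2/\epsilon)$, and let $J\le CL$ be as in Lemma~\ref{lem:affine}. The convex hull $\mathcal K$ of $f(T)$ lies in the ball of radius $2$. Let $\Net$ be a maximal $\delta$-separated subset of $\mathcal K$, and let $[\,\cdot\,]$ send each point to a nearest point of $\Net$. Comparing volumes gives $\log|\Net|\le CmL$.

For each $u\in\Net$ choose a finitely supported probability measure $\nu_u$ on $T$ with $\int f\,d\nu_u=u$, and put $\Psi(u)=\int x\,d\nu_u$. Apply Lemma~\ref{lem:averages} to these measures, to their pairwise averages, and to point masses. For all $u,u'\in\Net$ and $x\in T$ it gives
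\begin{align}
\|\Psi(u)-\Psi(u')\|&\le\|u-u'\|+3\delta,\label{eq:psi1}\\
\left\|\tfrac12\big(\Psi(u)+\Psi(u')\big)-\Psi\big(\big[\tfrac12(u+u')\big]\big)\right\|&\le4\delta,\label{eq:psi2}\\
\|x-\Psi([f(x)])\|&\le4\delta.\label{eq:psi3}
\end{align}

Let $Y(g)$ be the least $Y$ for which $\varphi(u)=\la g,\Psi(u)\ra$ satisfies \eqref{eq:Y}. By \eqref{eq:psi1} and \eqref{eq:psi2}, $Y(g)$ is the largest absolute value of at most $2|\Net|^2$ centered Gaussian variables of variance at most $1$. Hence $\E Y^2\le CmL$. Among the vectors $\ell$ that satisfy the conclusion of Lemma~\ref{lem:affine}, let $\ell(g)$ be the one of least norm. It is a Borel function of $g$. We apply Lemma~\ref{lem:select} with $\Lambda=C\sqrt{mL}$ and use $2^{-J}\le\delta$. This gives a matrix $B$ with
\begin{equation}
\label{eq:onnet}
\|B\|_F\le C\sqrt{mL},\qquad w\big(\{\Psi(u)-Bu:u\in\Net\}\big)\le CJ^2\delta\sqrt{mL}.
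\end{equation}

It remains to return from $\Net$ to $T$. For $x\in T$ and $u=[f(x)]$ write
$$x-Bf(x)=\big(\Psi(u)-Bu\big)+B\big(u-f(x)\big)+\big(x-\Psi(u)\big).$$
The first terms are handled by \eqref{eq:onnet}. The second terms lie in the image under $B$ of a ball of radius $\delta$, which has width at most $\delta\|B\|_F$. For the third terms put $T_u=\{x\in T:[f(x)]=u\}$. The set $f(T_u)$ lies in a ball of radius $\delta$ in $\R^m$, so (W1) gives $w(T_u)\le2\delta\sqrt m$ whenever $T_u$ is nonempty. By \eqref{eq:psi3} and (W2), the union of the sets $T_u-\Psi(u)$ has width at most $C\delta\sqrt{mL}$. The three widths add up to at most $C\delta\sqrt m\,L^{5/2}$.
\end{proof}

\begin{example}[Nonlinear Measurements Yield RIP Matrices for Every Signal Model]
Let $\mathcal C\subset\R^n$ be closed under multiplication by nonnegative scalars, for instance any union of subspaces. Suppose that $\mathcal C$ has an $\epsilon$-distortion embedding into $\R^m$ with $\epsilon\le1/2$. Apply Theorem~\ref{thm:general} and Lemma~\ref{lem:linear} to the intersection of $\mathcal C$ with the closed unit ball. For each $\eta\in(0,1)$ we obtain a matrix $A$ with at most
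$$m+\big\lceil Cm\,\eta^{-2}\epsilon\log^5(2/\epsilon)\big\rceil$$
rows such that $(1-\eta)\|x\|\le\|Ax\|\le(1+\eta)\|x\|$ for all $x\in\mathcal C$.
\end{example}

\section{Upper Bounds for the Widths of the Chords of Closed Submanifolds}
\label{sec:chords}

A linear map is an $\eta$-distortion embedding of $\M$ exactly when it preserves, up to $\pm\eta$, the norms of the unit chords
$$S(\M):=\left\{\frac{p-p'}{\|p-p'\|}: p,p'\in\M,\ p\ne p'\right\}.$$
Theorem~\ref{thm:general} controls the long chords. The reach allows us to approximate short chords by long ones.

\begin{definition}[Reach, Definition 4.1 in \cite{Fed}]
\label{def:reach}
The reach of $\M$ is the supremum of all $t\ge0$ such that every point of $\R^n$ at distance less than $t$ from $\M$ has a unique nearest point in $\M$.
\end{definition}

By \cite[Theorem 4.18]{Fed}, a closed submanifold has reach at least $\tau$ if and only if
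\begin{equation}
\label{eq:federer}
\dist(p'-p,\,T_p\M)\le\frac{\|p'-p\|^2}{2\tau}\qquad\text{for all }p,p'\in\M.
\end{equation}
Closed submanifolds have positive reach. The acceleration of a geodesic is normal to $\M$, so \eqref{eq:federer} bounds it by $1/\tau$ at unit speed. A longest chord is also normal to $\M$, so \eqref{eq:federer} gives $\diam(\M)\ge2\tau$.

In this section $\M$ is a closed submanifold with reach $\tau$ and diameter $\Delta$, and $R=\Delta/\tau\ge2$. We assume that for some integer $m\ge1$,
\begin{equation}
\label{eq:cover}
\M\text{ has a $t$-dense subset of size at most }(7\Delta/t)^m\text{ for all }0<t\le\Delta.
\end{equation}

\begin{lemma}
\label{lem:net}
For each $0<r\le1$ there is a finite set
$$\mathcal A_r\subset\{\lambda(p-p'):p,p'\in\M,\ 0\le\lambda\le4/(r\tau)\}$$
with $\log|\mathcal A_r|\le Cm\log(R/r)$ such that every point of $S(\M)$ is within $r$ of $\mathcal A_r$.
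\end{lemma}

\begin{proof}
Put $\rho=r\tau/4$. We first show that each $z\in S(\M)$ is within $r/4$ of a vector $\lambda(p-p')$ with $0\le\lambda\le1/\rho$. If $z$ comes from a chord of length at least $\rho$, it already has this form. Otherwise \eqref{eq:federer} places $z$ within $\rho/(2\tau)$ of a vector $\alpha v$, where $0\le\alpha\le1$ and $v$ is a unit tangent vector. The geodesic $\xi$ with initial velocity $v$ exists for all time, since $\M$ is closed. Taylor's formula gives
$$\left\|v-\frac{\xi(\rho)-\xi(0)}{\rho}\right\|\le\frac{\rho}{2\tau},$$
and the claim follows with $\lambda=\alpha/\rho$.

Now move $p$ and $p'$ to an $(r\rho/4)$-dense subset of $\M$, and round $\lambda$ down to a multiple of $r/(4\Delta)$. This moves $\lambda(p-p')$ by at most $r/2+r/4$. By \eqref{eq:cover}, at most $(112R/r^2)^{2m}(1+16R/r^2)$ vectors arise in this way.
\end{proof}

\begin{theorem}
\label{thm:chords}
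Under assumption \eqref{eq:cover} we have $w(S(\M))\le C\sqrt{m\log R}$. Moreover, for every $0<r\le1$,
$$w_m(S(\M))\le\frac{8\,w_m(\M)}{r\tau}+Cr\sqrt{m\log(R/r)}.$$
\end{theorem}

\begin{proof}
Write $S=S(\M)$. Lemma~\ref{lem:net} gives $\log N(S,t)\le Cm\log(R/t)$ for $t\le1$, and $N(S,t)=1$ for $t\ge1$. The first bound follows from (W3).

For the second, let $\mathcal D$ be the set of vectors in $S-\mathcal A_r$ of norm at most $r$, so that $S\subset\mathcal A_r+\mathcal D$. We have $N(\mathcal D,t)\le|\mathcal A_r|\,N(S,t)$ for all $t$, and $N(\mathcal D,t)=1$ for $t\ge r$. By (W3),
$$w(\mathcal D)\le C\int_0^r\sqrt{m\log(R/t)}\,dt\le Cr\sqrt{m\log(R/r)}.$$
Let $P$ be a projection that attains $w_m(\M)$. The form of the elements of $\mathcal A_r$ gives
$$w(P\mathcal A_r)\le\frac4{r\tau}\,w(P\M-P\M)=\frac{8\,w_m(\M)}{r\tau}.$$
Since $w_m(S)\le w(P\mathcal A_r)+w(\mathcal D)$, we are done.
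\end{proof}

\section{The Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Let $\Delta=\diam(\M)$, $S=S(\M)$ and $L=\log(2/\epsilon)>1$. The given embedding maps a $t$-separated subset of $\M$ to a $t/2$-separated subset of a ball of radius $3\Delta/2$ in $\R^m$. Such a set has at most $(1+6\Delta/t)^m$ points, so \eqref{eq:cover} holds. By Lemma~\ref{lem:linear} it suffices to prove that
$$w_m(S)^2\le Cm\min\{R\sqrt\epsilon\,L^3,\ \log R\}.$$
The bound with $\log R$ is the first part of Theorem~\ref{thm:chords}. If $R\sqrt\epsilon\,L^2>1$ it implies the other bound, because then
$$\log R=\log(R\sqrt\epsilon)+\tfrac12\log(1/\epsilon)\le R\sqrt\epsilon+L\le2R\sqrt\epsilon\,L^3.$$
Otherwise put $r=(R\sqrt\epsilon)^{1/2}L\le1$. In this case $R\le\epsilon^{-1/2}$, so $R/r\le\epsilon^{-1/2}$ and $\log(R/r)\le L$. Theorems~\ref{thm:general} and~\ref{thm:chords} now give
$$w_m(S)\le C\sqrt m\left(\frac{R\sqrt\epsilon\,L^{5/2}}{r}+r\sqrt L\right)=2C\sqrt{m\,R\sqrt\epsilon\,L^3}.$$
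This completes the proof. \qed

\section{The Proof of Theorem~\ref{thm:sharp}}
\label{sec:sharp}

The manifold is the product of a long closed curve with a sphere, decorated with bumps of slope $\delta$ and height at most $\delta^2$. The bumps point into many different subspaces. A nonlinear map can send all of them into one subspace, which changes squared distances by only $O(\delta^4)$. A linear map, on the other hand, must preserve the inner products between the direction of the curve and the slopes of the bumps, and these constraints are felt at order $\delta$.

\subsection{The Construction}

Put $s=d-1$ and $\delta=(\epsilon R^2/40)^{1/4}<1$. Let $K$ be a power of two with
$$400s/(\epsilon\eta)^2\le K\le800s/(\epsilon\eta)^2.$$
Let $h_1,\dots,h_K$ be an orthonormal basis of $\R^K$ with all entries $\pm K^{-1/2}$. Cover $\{1,\dots,K\}$ by $\lceil K/s\rceil$ sets of $s$ coordinates each, and let $U_j:\R^s\to\R^K$ be the corresponding coordinate inclusions. Use the integers $a$ modulo $q:=6K\lceil K/s\rceil$ to label all the quadruples
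$$(i,j,\sigma,\sigma')\in\{1,\dots,K\}\times\{1,\dots,\lceil K/s\rceil\}\times\{-1,0,1\}\times\{-1,1\}.$$

Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and has compact support in $(-1,1)$. The variable $t$ ranges over the circle $\R/4q\mathbb Z$, and differences on this circle are represented in $(-2q,2q]$. Define
$$\gamma(t)=\Big(\cos\tfrac{\pi t}2,\ \sin\tfrac{\pi t}2,\ \big(\psi(t-l)\big)_{l\in\mathbb Z/4q\mathbb Z}\Big).$$
The first two coordinates show that $\|\gamma(t)-\gamma(t_*)\|\ge|t-t_*|$ when $|t-t_*|\le2$. The coordinate $l$ nearest to $t$ shows that $\|\gamma(t)-\gamma(t_*)\|\ge1$ when $|t-t_*|\ge2$. At most two of the coordinates $\psi(t-l)$ are nonzero at once, so $\gamma,\gamma',\gamma''$ are bounded by a universal constant.

Write points of the unit sphere $\mathbb S^s\subset\R^s\times\R$ as $y=(y',y_{s+1})$, and let $y_0=(0,1)$. If $|t-4a|<1$ and $a$ has label $(i,j,\sigma,\sigma')$, put
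\begin{align*}
\kappa(t)&=\sigma\,(t-4a)\,\psi(t-4a)\,h_i\in\R^K,\\
b(t,y)&=\sigma'\delta\,\psi(t-4a)\,\psi\big(\|y-y_0\|/\delta\big)\,y'\in\R^s,\qquad \beta(t,y)=U_j\,b(t,y)\in\R^K.
\end{align*}
For all other $t$ set $\kappa$, $b$ and $\beta$ equal to zero. These functions are smooth, and $\|b\|=\|\beta\|\le\delta^2$. Let $\M$ be the image of
$$F(t,y)=\big(R\gamma(t),\ y,\ R\kappa(t)+\beta(t,y)\big),\qquad(t,y)\in(\R/4q\mathbb Z)\times\mathbb S^s.$$
The first two components show that $F$ is an injective immersion. So $\M$ is a connected closed $d$-dimensional submanifold, and clearly $\diam(\M)\le CR$.

We check by \eqref{eq:federer} that its reach is at least $c$. The formula for $F$ makes sense for all $y\in\R^{s+1}$. As a function of $(Rt,y)$ its first and second derivatives have operator norm at most $C$, because $R\ge1\ge\delta$. Consider a chord from $F(t,y)$ to $F(t_*,y_*)$, of length $\lambda$.
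If $|t-t_*|\ge2$ then $\lambda\ge1$, so its distance from the tangent space is at most $\lambda\le\lambda^2$.
Otherwise $\lambda^2\ge R^2|t-t_*|^2+\|y-y_*\|^2$. The vector $y_*-y$ is within $\|y_*-y\|^2/2$ of $T_y\mathbb S^s$, so Taylor's formula places the chord within $C\lambda^2$ of the tangent space. Hence $\diam(\M)/\tau\le CR$.

\subsection{The Nonlinear Embedding}

The same argument shows that the closed curve $t\mapsto(\gamma(t),\kappa(t))$ has reach at least $c$. Its diameter lies between $2$ and $C$, and its length is at most $Cq$. It therefore satisfies \eqref{eq:cover} with exponent $\lceil C\log q\rceil$. By Theorem~\ref{thm:chords} and (W4) it has a linear $(\epsilon/10)$-distortion embedding $\Theta$ into dimension $C\epsilon^{-2}\log q$. Since $\log q\le C\log(2s/(\epsilon\eta))$, this dimension is at most $s$ once $d\ge d_0(\epsilon,\eta)$. Put $\Gamma=R(\gamma,\kappa)$ and define
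$$f\big(F(t,y)\big)=\big(\Theta\Gamma(t),\ y,\ b(t,y)\big).$$
This map uses at most $3d$ coordinates.

Fix two parameter values, and let $\partial$ denote the difference of a function between them. Put
$$D^2=\|\partial\Gamma\|^2+\|\partial y\|^2+\|\partial\beta\|^2,\qquad\text{so that}\qquad\|\partial F\|^2=D^2+2R\la\partial\kappa,\partial\beta\ra.$$
The vector $\partial\beta$ has at most $2s$ nonzero entries. The vector $\partial\kappa$ is a combination of at most two of the $h_i$, so its entries are at most $\sqrt{2/K}\,\|\partial\kappa\|$ in size. Therefore
$$\big|\|\partial F\|^2-D^2\big|\le4\sqrt{s/K}\;R\|\partial\kappa\|\,\|\partial\beta\|\le2\sqrt{s/K}\,D^2\le\tfrac{\epsilon}{10}D^2.$$
Next, $\|\partial b\|=\|\partial\beta\|$ unless the two values of $t$ lie in intervals $(4a-1,4a+1)$ with different $a$. In that case $D\ge R$, and
$$\big|\|\partial b\|^2-\|\partial\beta\|^2\big|\le4\delta^4=\tfrac{\epsilon}{10}R^2\le\tfrac\epsilon{10}D^2.$$
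Including the distortion of $\Theta$, we get $\big|\|\partial(f\circ F)\|^2-D^2\big|\le\epsilon D^2/3$. Hence $\|\partial(f\circ F)\|^2/\|\partial F\|^2$ lies in $[1-\epsilon,1+\epsilon]$, and $m(\M,\epsilon)\le3d$.

\subsection{The Lower Bound for Linear Maps}

Let $A$ be a linear $\eta$-distortion embedding of $\M$ into $\R^k$, and put $Z(u,v)=\la Au,Av\ra-\la u,v\ra$. Unit tangent vectors are limits of unit chords. So $k\ge d$, and
\begin{equation}
\label{eq:Z}
|Z(u,v)|\le3\eta\|u\|\|v\|\quad\text{whenever $u,v$ lie in a common tangent space of }\M.
\end{equation}
Since $\delta^2=R\sqrt{\epsilon/40}$, it remains to prove $k\ge cs\delta^2/\eta^2$. For $\eta>1/36$ this follows from $k\ge d$, so assume $\eta\le1/36$.

We regard the three blocks of coordinates of $F$ as orthogonal subspaces of $\R^n$. The vector $p=\gamma'(4a)$ does not depend on $a$ and has norm $\pi/2$. The tangent space at $F(4a,y_0)$ contains
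$$p+\sigma h_i\qquad\text{and}\qquad v+\sigma'\delta\,U_jv\quad\text{for all }v\in\R^s=T_{y_0}\mathbb S^s.$$
Every label $(i,j,\sigma,\sigma')$ occurs. We may therefore apply \eqref{eq:Z} to each term on the right of
\begin{align*}
Z(h_i,h_i)&=\tfrac12Z(p+h_i,p+h_i)+\tfrac12Z(p-h_i,p-h_i)-Z(p,p),\\
\delta\,Z(h_i,U_jv)&=\tfrac14\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\,Z\big(p+\sigma h_i,\ v+\sigma'\delta U_jv\big).
\end{align*}
This gives $|Z(h_i,h_i)|\le18\eta\le1/2$ and $|Z(h_i,U_jv)|\le8(\eta/\delta)\|v\|$.

Let $Z_0$ be the matrix of $Z$ on the block $\R^K$. The ranges of the $U_j$ cover all coordinates, so
$$\|Z_0\|_F^2\le\sum_{i,j}\|U_j^{\mathsf T}Z_0h_i\|^2\le K\lceil K/s\rceil\,\frac{64\eta^2}{\delta^2}\le\frac{128K^2\eta^2}{s\delta^2}.$$
The matrix $I+Z_0$ is positive semidefinite, has rank at most $k$, and has trace at least $K/2$. Apply the Cauchy--Schwarz inequality to its eigenvalues, and use $K\ge s\delta^2/\eta^2$:
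$$\frac{K^2}4\le k\,\|I+Z_0\|_F^2\le k\big(2K+2\|Z_0\|_F^2\big)\le258\,k\,\frac{K^2\eta^2}{s\delta^2}.$$
Thus $k\ge cs\delta^2/\eta^2$. \qed

\section{The Proof of Theorem~\ref{thm:welch}}
\label{sec:welch}

We average the derivative of the embedding over each subspace and apply Welch's trace argument to the resulting matrices. The work is to show that they are nearly orthogonal in the Frobenius norm. To do so we compare Gaussian averages with two different covariances.

A bi-Lipschitz image of $\R^s$ has Hausdorff dimension $s$, so $m(T,\epsilon)\ge s$. We may therefore assume $\epsilon\le1/16$. Let $f$ be an $\epsilon$-distortion embedding into $\R^m$. Translate it so that $f(0)=0$ and divide it by $1+\epsilon$. Then
\begin{equation}
\label{eq:normal}
(1-4\epsilon)\|x-y\|^2\le\|f(x)-f(y)\|^2\le\|x-y\|^2.
\end{equation}
Let $f_1,\dots,f_q:\R^s\to\R^m$ be the restrictions of $f$ to the $q$ subspaces, in orthonormal coordinates. Polarization gives
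\begin{equation}
\label{eq:orth}
|\la f_i(x),f_j(y)\ra|\le2\epsilon\big(\|x\|^2+\|y\|^2\big)\qquad(i\ne j).
\end{equation}
Call $D=\mathrm{diag}(t_1,\dots,t_s)$ \emph{admissible} if all $t_k\ge1$ and $\sum_kt_k^2\le4s$. The identity matrix is admissible.

\begin{lemma}
\label{lem:hermite}
Fix $i$ and an admissible $D$. Put $a_k^D=\E\,\frac{\partial f_i}{\partial x_k}(Dg)$ and $a_k=a_k^I$, and write $f_i(Dg)=\sum_kt_ka_k^Dg_k+H(g)$. Then $\E[g_kH(g)]=0$ for all $k$, and
$$\E\|H\|^2\le32\epsilon s,\qquad\sum_kt_k\|a_k^D-a_k\|^2\le32\epsilon s,\qquad\sum_k\|a_k\|^2\ge(1-8\epsilon)s.$$
\end{lemma}

\begin{proof}
Gaussian integration by parts shows that $\sum_kt_ka_k^Dg_k$ is the degree one Hermite component of $f_i(Dg)$. Let $W_l$ be the squared $L^2$ norm of the degree $l$ component, and let $\theta=\sum_kt_k^2\le4s$. Applying \eqref{eq:normal} to two independent samples gives $\sum_{l\ge1}W_l\ge(1-4\epsilon)\theta$. Since $f_i$ is $1$-Lipschitz, the Dirichlet energy $\sum_llW_l$ is at most $\theta$. Hence
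\begin{equation}
\label{eq:W1}
\sum_kt_k^2\|a_k^D\|^2=W_1\ge2\sum_{l\ge1}W_l-\sum_llW_l\ge(1-8\epsilon)\theta.
\end{equation}
The case $D=I$ is the third bound. The first bound follows from \eqref{eq:W1} and $\E\|f_i(Dg)\|^2\le\theta$.

For the second, keep only the degree one part of $f_i(Dg)-f_i(g)$, and use $\|a_k\|\le1$:
\begin{align*}
\sum_k(t_k-1)^2&\ge\E\|f_i(Dg)-f_i(g)\|^2\ge\sum_k\|t_ka_k^D-a_k\|^2\\
&=\sum_k\Big(t_k\|a_k^D-a_k\|^2+(t_k-1)\big(t_k\|a_k^D\|^2-\|a_k\|^2\big)\Big)\\
&\ge\sum_k\Big(t_k\|a_k^D-a_k\|^2+(t_k-1)^2-t_k(t_k-1)\big(1-\|a_k^D\|^2\big)\Big).
\end{align*}
As $\|a_k^D\|\le1$, it follows that $\sum_kt_k\|a_k^D-a_k\|^2\le\sum_kt_k^2(1-\|a_k^D\|^2)$. By \eqref{eq:W1} this is at most $8\epsilon\theta$.
\end{proof}

Let $A_i$ be the $m\times s$ matrix with columns $a_k$, that is, the Gaussian mean of the derivative of $f_i$. Its operator norm is at most $1$.

\begin{lemma}
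\label{lem:frob}
For $i\ne j$ we have $\|A_i^{\mathsf T}A_j\|_F\le176\,\epsilon\sqrt s$.
\end{lemma}

\begin{proof}
Choose the orthonormal coordinates in the two subspaces so that $A_i^{\mathsf T}A_j$ is diagonal, with entries $\sigma_k\ge0$. We may assume that $\sigma=(\sigma_k)$ is nonzero. The numbers $t_k=1+\sqrt s\,\sigma_k/\|\sigma\|$ define an admissible $D$. Let $a_k,a_k^D$ and $b_k,b_k^D$ be the vectors of Lemma~\ref{lem:hermite} for $f_i$ and $f_j$ respectively.

Let $g,g'$ be standard Gaussian vectors whose coordinate pairs $(g_k,g_k')$ are independent and jointly Gaussian with correlations $\rho_k\in[0,1]$. For $D_1,D_2\in\{I,D\}$, \eqref{eq:orth} gives $|\E\la f_i(D_1g),f_j(D_2g')\ra|\le16\epsilon s$. Expand both factors as in Lemma~\ref{lem:hermite}. The conditional expectations $\E[g'\mid g]$ and $\E[g\mid g']$ are linear, so each remainder is orthogonal to the other linear part. The product of the two remainders contributes at most $32\epsilon s$. The product of the linear parts thus has expectation at most $48\epsilon s$ in absolute value.

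The choices $(D_1,D_2,\rho_k)=(D,I,1)$, $(I,D,1)$ and $(D,D,1/t_k)$ show that each of
$$\sum_kt_k\la a_k^D,b_k\ra,\qquad\sum_kt_k\la a_k,b_k^D\ra,\qquad\sum_kt_k\la a_k^D,b_k^D\ra$$
is at most $48\epsilon s$ in absolute value. Now
$$\sigma_k=\la a_k,b_k\ra=\la a_k^D,b_k\ra+\la a_k,b_k^D\ra-\la a_k^D,b_k^D\ra+\la a_k^D-a_k,\,b_k^D-b_k\ra.$$
Multiply by $t_k$ and sum. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:hermite} the last term contributes at most $32\epsilon s$. Hence $\sqrt s\,\|\sigma\|\le\sum_kt_k\sigma_k\le176\,\epsilon s$.
\end{proof}

By Lemma~\ref{lem:hermite} the $m\times m$ matrix $\sum_iA_iA_i^{\mathsf T}$ has trace at least $qs/2$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:frob},
$$\frac{q^2s^2}{4m}\le\Big\|\sum_iA_iA_i^{\mathsf T}\Big\|_F^2=\sum_{i,j}\|A_i^{\mathsf T}A_j\|_F^2\le qs+Cq^2\epsilon^2s.$$
This proves Theorem~\ref{thm:welch}. \qed

\begin{example}[Low-Rank Matrices and Sparse Vectors]
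\label{ex:lowrank}
Let $T$ be the set of $n_1\times n_2$ matrices of rank at most $r$, with the Frobenius norm, where $1\le r\le n_1\le n_2$. Disjoint blocks of $r$ rows give $\lfloor n_1/r\rfloor$ orthogonal subspaces of dimension $rn_2$ inside $T$. Hence for all $\epsilon\in(0,1)$,
$$c\min\{n_1n_2,\ rn_2/\epsilon^2\}\le m(T,\epsilon)\le\mlin(T,\epsilon)\le C\min\{n_1n_2,\ rn_2/\epsilon^2\}.$$
The upper bound is known \cite{CP}. It follows from (W4), because the unit chords of $T$ have rank at most $2r$ and so have width at most $\sqrt{2r}(\sqrt{n_1}+\sqrt{n_2})$.

In the same way, any $\epsilon$-distortion embedding of the $s$-sparse vectors in $\R^n$ needs dimension at least $c\min\{n,s/\epsilon^2\}$. This extends the bound for matrices in \cite[Theorem 6.8]{FR} to nonlinear maps. It complements the bound of order $s\log(n/s)$ in \cite{IST}; we do not obtain the combined bound $\epsilon^{-2}s\log(n/s)$.
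\end{example}

\end{document}
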